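# One sample per worker: exact limits of one-shot distributed learning in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often spread over many devices, each able to send only one short or private message. How accurately can we learn from these messages?

We answer this question for known Gaussian single-index models with a uniformly random direction and finite information per sample. Examples are logistic regression, noisy phase retrieval and spiked PCA. There are $n$ workers, each holding one sample in dimension $p$, and $p/n\to\gamma$. Without interaction, each sends either $Rp$ nats or an $Rp$-locally private message. Computation is unrestricted. For every $R>0$ and all but countably many $\gamma$, we give a dimension-free formula for the best limiting squared correlation over **all** protocols.

**A universal critical rate.** From $R_*\approx0.628$ nats ($0.906$ bits) per coordinate upward, a code that ignores the learning task is optimal for every model in the class. At every lower rate this fails for PCA.

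**The PCA threshold.** At every rate, we find the exact spike strength needed to estimate a principal component. Below $R_*$ it is attained by discarding a fraction of the features.

## 1 Introduction

Many datasets cannot be gathered in one place. Bandwidth may be scarce, or the owners may be unwilling to release their records. The simplest remedy is a one-shot method, in which every worker sends one message to a server.

Dobriban and Sheng (2020) gave a precise analysis of one such method, a weighted sum of local ridge estimators, in a high-dimensional random-effects model. They found an *infinite-worker limit*: the method keeps a positive fraction of the centralized efficiency as the number of workers grows. Their calculation concerns one family of estimators in the linear model. It raises two questions.

1. When the data are split as finely as possible, what accuracy can the best one-shot method reach?
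2. What should the workers send in a nonlinear problem, where local estimates may be of no use?

We study the finest split, with one sample per worker. A real vector could then carry a whole sample, so we count the precision of the messages. We keep dense random effects and proportional asymptotics. We replace the linear model by any Gaussian single-index model of finite information (Assumption 1). In this setting we prove the following.

1. **Only conditional means matter.** Under a mild regularity condition, the normalized information in arbitrary messages is determined by the labels and by the conditional means of the covariates given the messages.

2. **The optimum has an exact formula.** It holds at every rate, apart from countably many aspect ratios. It is the same under communication and privacy constraints, and it covers models with discontinuous phase transitions.

3. **There is a universal critical rate.** Let $R_*>0$ solve $e^{2R}=1+4R$. For $R\ge R_*$, it is optimal in every model to send a rounded label and compress the covariates with an ordinary Gaussian source code. No smaller constant has this property.

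4. **PCA has a sharp threshold at every rate.** A spike of strength $\lambda$ can be estimated nontrivially exactly when $\lambda^2\kappa(R)>\gamma$. Here $\kappa$ is the least concave majorant of $(1-e^{-2R})^2$.

5. **Log-concave regression has no critical rate.** For these models the ordinary code is optimal at all rates.

Section 2 treats arbitrary messages, and Section 3 optimizes over them. Section 4 gives explicit solutions. Section 5 describes the optimal protocol. All proofs are in Section 6.

### 1.1 Related work

Minimax rates under communication and local privacy constraints have been studied extensively, usually up to constant factors. See Duchi et al. (2014), Braverman et al. (2016), Duchi and Rogers (2019), and Barnes et al. (2020). In the proportional regime, these constants decide whether estimation is possible at all. Exact optimality is known for some mean estimation problems (Zhu and Lafferty, 2014; Asi et al., 2022).

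For uncompressed data, Barbier et al. (2019) found the optimal error in generalized linear models. The spectral transition in PCA is due to Baik et al. (2005) and Paul (2007). Kipnis and Reeves (2021) showed that random spherical codes act like Gaussian noise, which evaluates one particular encoder. Hill and Slawski (2026) analyze regression under one-bit dithered quantization. Our main task is the converse over all encoders.

The closest exact compression result is that of Ordentlich and Polyanskiy (2024) on matrix multiplication. They found the constant $0.906$, and the benefit of dropping coordinates below it. We show that the same constant governs the statistical problems considered here.

Our proof uses adaptive interpolation (Barbier and Macris, 2019), organized as in the Hamilton–Jacobi approach of Mourrat (2021). It also uses weak Gaussian side observations (see El Alaoui and Montanari, 2022), and the two-replica argument for random projections (Sudakov, 1978; Diaconis and Freedman, 1984). Universality theorems such as that of Montanari and Saeed (2022) assume that projections of the features are nearly Gaussian. We cannot assume this for an arbitrary encoder, and Lemma 11 derives the normality that we need.

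## 2 A formula for arbitrary messages

Logarithms are natural, and $G$ denotes an independent standard normal variable. We write $\tau(A)=\operatorname{tr}(A)/p$ and $\Lambda(a)=a\log a$.

**Assumption 1.**

1. The label $y$ has law $P_Y$ on a standard Borel space. For each $y$, the function $\ell_y$ is a probability density with respect to $N(0,1)$. The map $(y,z)\mapsto\ell_y(z)$ is measurable, is not almost everywhere equal to one, and satisfies $\mathbb E\Lambda(\ell_y(G))<\infty$.
2. The direction $\beta$ is uniform on the unit sphere of $\mathbb R^p$. Given $\beta$, the samples $(x_j,y_j)$, $j\le n$, are independent. Here $y_j\sim P_Y$, and given $y_j$ the vector $x_j$ has density $\ell_{y_j}(x^\top\beta)$ with respect to $N(0,I_p)$.
3. The model $(P_Y,\ell)$ is fixed and known, and $p/n\to\gamma\in(0,\infty)$.

Thus $z=x^\top\beta$ has density $\ell_y$ given $y$, and the rest of $x$ is independent Gaussian noise. A regression model with $x\sim N(0,I_p)$ and likelihood $f(y\mid z)$ has $\ell_y(z)=f(y\mid z)/f(y)$. The integrability condition then says that $I(y;z)<\infty$. The spiked model $x\sim N(0,I_p+\lambda\beta\beta^\top)$ is the case of a constant label and $z\sim N(0,1+\lambda)$.

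The *accuracy* of a unit vector estimator $\hat\beta$ is $\mathbb E(\hat\beta^\top\beta)^2$. Two functions on $[0,1]$ appear throughout:

$$
\Psi_y(u)=\mathrm{KL}\Big(\mathrm{Law}(\sqrt u\,z+\sqrt{1-u}\,G\mid y)\,\Big\|\,N(0,1)\Big),
\qquad
\psi(r)=-\frac{r+\log(1-r)}2=\sum_{k\ge2}\frac{r^k}{2k}.
$$

We put $\Psi=\mathbb E\Psi_y$.

Suppose worker $j$ applies any Markov kernel to its sample, with an output $O_j$ that includes $y_j$. Let $P_0$ be the *null law*, under which $x_j\sim N(0,I_p)$ is independent of $y_j$ and the same kernels are applied. Define

$$
\hat x_j=\mathbb E_0[x_j\mid O_j],\qquad D_j=\operatorname{Cov}_0(x_j\mid O_j),\qquad v_j=\frac{\hat x_j}{\max(\sqrt p,\|\hat x_j\|)}.
$$

We call the outputs *$K$-regular* if $\mathbb E_0\|D_j\|_F^2\le Kp$ for every $j$. Entrywise quantizers and Gaussian channels are regular. We will see that every output becomes regular after appending an arbitrarily weak Gaussian observation of $x_j$.

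For deterministic matrices $0\preceq Q\prec I_p$, define the potential

$$
\Phi_p(Q)=\frac1p\sum_{j=1}^n\mathbb E_0\Psi_{y_j}(v_j^\top Qv_j)-\tau(\psi(Q)).
$$

Write $\beta=b/\|b\|$ with $b\sim N(0,I_p)$, and let $W\sim N(0,I_p)$ be independent. Let $pF_p(\varepsilon)$ be the relative entropy of $(O_1,\dots,O_n,\sqrt\varepsilon\,b+W)$ with respect to $P_0\otimes N(0,I_p)$.

**Theorem 1 (Information in arbitrary regular messages).** Under Assumption 1, fix $K<\infty$ and $\varepsilon\in[0,1]$. Uniformly over $K$-regular outputs,

$$
F_p(\varepsilon)=\max_Q\Big\{\Phi_p(Q)+\frac\varepsilon2\tau(Q)\Big\}+o(1).
$$

See Section 6.2 for the proof. The kernels may differ between workers and may depend on the labels. They need have no symmetry.

**Corollary 2 (Accuracy and the potential).** In the setting of Theorem 1, fix $\varepsilon\in(0,1/2]$.

1. There is a matrix $Q$ with $\Phi_p(Q)\ge\max\Phi_p-\varepsilon$ such that every estimator based on the outputs has accuracy at most $\tau(Q)+o(1)$.
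2. For every $Q$, some estimator based on the outputs and on $\sqrt\varepsilon\,b+W$ has accuracy at least $\tau(Q)-2(\max\Phi_p-\Phi_p(Q))/\varepsilon-o(1)$.

See Section 6.3 for the proof.

## 3 The optimal accuracy at every rate

In a *one-shot protocol*, worker $j$ computes a message $M_j$ from $(x_j,y_j)$, private randomness and a public random seed. The server sees only the messages and the seed. We impose one of two constraints, for every worker and every value of the seed.

- **Communication.** The message takes at most $e^{Rp}$ values.
- **Local privacy.** The probability of any set of messages changes by a factor of at most $e^{Rp}$ when the sample is changed.

Let $A_p(R)$ be the supremum of the accuracy over protocols. All statements about $A_p(R)$ hold under either constraint. A public random rotation makes the accuracy the same for all $\beta$, so $A_p(R)$ is also the best worst-case accuracy over the sphere.

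Put $c(s)=-\frac12\log(1-s)$. This is the rate needed to describe a fraction $s$ of the variance of a Gaussian coordinate. A *design of rate $R$* consists of:

1. finitely many positive block weights $w_l$ summing to one, for which we write $\langle a\rangle=\sum_lw_la_l$;
2. a finite-valued *type* $T$, drawn from the label by a Markov kernel;
3. for each type, a profile $s^T=(s^T_l)_l$ with entries in $[0,1)$ and $\langle c(s^T)\rangle\le R$.

A worker of type $T$ describes block $l$ of its covariates with fidelity $s_l^T$. Define $\Psi_T$ like $\Psi_y$, using the law of $z$ given $T$. For $r=(r_l)_l$ with entries in $[0,1)$, the potential of the design is

$$
\Phi^\gamma(r)=\gamma^{-1}\,\mathbb E\Psi_T(\langle s^Tr\rangle)-\langle\psi(r)\rangle,
$$

where the product $s^Tr$ is entrywise. Set

$$
V(\gamma,R)=\sup\{\langle r\rangle:\ r\text{ maximizes }\Phi^\gamma\text{ for some design of rate }R\}.
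$$

**Theorem 3 (Optimal one-shot accuracy).** Under Assumption 1, fix $R>0$. Then $V(\cdot,R)$ is nonincreasing, and

$$
V(\gamma+,R)\le\liminf A_p(R)\le\limsup A_p(R)\le V(\gamma-,R).
$$

In particular, $A_p(R)\to V(\gamma,R)$ for all but countably many $\gamma$.

See Sections 6.4 and 6.5 for the proof. The one-sided limits allow for jumps at phase transitions.

## 4 Explicit solutions

### 4.1 The universal critical rate

Let $q=1-e^{-2R}$. The *ordinary code* has one block and the constant fidelity $q$. Its type is a finely rounded label. Let $R_*=0.6282\ldots$ be the positive root of $e^{2R}=1+4R$, put $q_*=1-e^{-2R_*}$, and define

$$
\kappa(R)=\begin{cases}q_*^2\,R/R_*,&R\le R_*,\\ q^2,&R\ge R_*.\end{cases}
$$

For $a\in(0,1)$, let $r_-(\gamma,a)$ and $r_+(\gamma,a)$ be the smallest and largest maximizers on $[0,1)$ of

$$
r\mapsto\gamma^{-1}\Psi(ar)-\psi(r).\tag{1}
$$

**Theorem 4 (Optimality of the ordinary code above the critical rate).** Under Assumption 1, for every $R>0$,

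$$
r_-(\gamma,q)\le\liminf A_p(R)\le\limsup A_p(R)\le r_+\big(\gamma,\sqrt{\kappa(R)}\big).
$$

Hence if $R\ge R_*$ and (1) has a unique maximizer at $a=q$, then $A_p(R)$ converges to this maximizer, and the ordinary code is asymptotically optimal. Uniqueness holds for all but countably many $\gamma$.

See Section 6.6 for the proof. One bit per coordinate is already above the critical rate. At that precision, tailoring the compression of the covariates to the task or to the label gives no asymptotic gain.

### 4.2 Principal component analysis

**Theorem 5 (Sharp threshold for one-shot PCA).** Under Assumption 1, let $x\sim N(0,I_p+\lambda\beta\beta^\top)$ with $\lambda>0$, and fix $R>0$.

1. If $\lambda^2\kappa(R)\le\gamma$, then $A_p(R)\to0$.
2. If $\lambda^2\kappa(R)>\gamma$, then $\liminf A_p(R)>0$.
3. If $R\ge R_*$, then
$$
A_p(R)\to\frac{(\lambda^2q^2-\gamma)_+}{\lambda^2q^2+\gamma\lambda q}.
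$$

See Section 6.7 for the proof. For $R<R_*$, the threshold is attained when all workers describe the same fraction $R/R_*$ of the features and discard the others. The condition then says that the total budget $nRp$ must exceed $(R_*/q_*^2)\,p^2/\lambda^2\approx1.228\,p^2/\lambda^2$.

Since $\kappa(R)>q^2$ for $R<R_*$, there are spikes with $\lambda^2q^2<\gamma<\lambda^2\kappa(R)$. For these, the ordinary code has limiting accuracy zero, while the optimum is positive. Thus $R_*$ cannot be lowered in Theorem 4.

### 4.3 Log-concave regression

**Theorem 6 (Log-concave models at every rate).** Under Assumption 1, suppose $x\sim N(0,I_p)$ and the likelihood $f(y\mid z)$ is log-concave in $z$. Put $J=2\Psi'$. For all $\gamma,R>0$, $A_p(R)$ converges to the unique solution in $[0,1)$ of

$$
\frac r{1-r}=\frac q\gamma\,J(qr).\tag{2}
$$

See Section 6.8 for the proof. This covers logistic and probit regression, and noiseless halfspaces.

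It also locates weighted ridge regression relative to the optimum. For $y=\alpha z+G$ we have $J(u)=\alpha^2/(1+\alpha^2(1-u))$. With $q=1$, equation (2) gives the centralized ridge risk $\alpha^2(1-r)$. The infinite-worker risk of Dobriban and Sheng results from setting $q=1$ and replacing $J(r)$ by $J(0)$. Their weighted sum gives each sample the value it has when nothing is known about $\beta$. The optimal server gives it the value it has once all other messages are known.

## 5 The optimal protocol

The protocol uses a design, small constants $\theta,\varepsilon>0$, and a number $n'$ of workers with $n'/n$ slightly below one.

1. Split the coordinates into blocks of sizes $w_lp+O(1)$.
2. Each worker $j\le n'$ draws its type $T$. Let $S$ be diagonal, with entry $(1-\theta)s_l^T$ on block $l$. From a public list of $\lceil e^{(1-\theta/2)Rp}\rceil$ standard Gaussian vectors, the worker selects by rejection sampling a vector that simulates
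$$
\tilde x=S^{1/2}x+(I-S)^{1/2}g,\qquad g\sim N(0,I_p).
$$
It sends $T$ and the selected index. Different workers use independent lists.
3. The remaining workers do the same with the constant profile $q$. Their type indicates whether the label lies in a fixed set.
4. If privacy is required, each worker applies randomized response to its message.
5. The server draws $\lceil e^{\varepsilon p}\rceil$ vectors from $N(0,(1+\varepsilon)I_p)$ as guesses for $\sqrt\varepsilon\,b+W$. For each guess, it computes the normalized posterior mean from the first $n'$ messages.
6. It uses the remaining messages to choose among these candidates.

The protocol is not computationally efficient in general. For PCA with $R\ge R_*$, the simulated vectors follow a spiked model with spike $(1-\theta)\lambda q$. The server can then use their leading sample eigenvector (Paul, 2007).

Our results do not cover interaction, or several samples per worker. For $R<R_*$ and models that are not log-concave, Theorem 3 determines the optimum, but we have not evaluated it in closed form.

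## 6 Appendix

### 6.1 Preliminaries

**Gaussian observations.** Let $b\sim N(0,I_p)$ be observed through arbitrary data and through $Z=hb+h^{1/2}W$, where $h\succ0$ and $W$ is independent. Let $\hat b$ and $\Gamma$ be the posterior mean and covariance, and put $Q(h)=\mathbb E\hat b\hat b^\top=I-\mathbb E\Gamma$. Let $\mathrm{KL}(h)$ be the relative entropy with respect to a reference law under which $Z\sim N(0,h)$ is independent of the data. The derivatives in a symmetric direction $A$ are

$$
d\,\mathrm{KL}[A]=\tfrac12\operatorname{tr}(AQ),\qquad dQ[A]=\mathbb E[\Gamma A\Gamma]\tag{3}
$$

(Guo et al., 2005; Payaró and Palomar, 2009). So $Q$ is increasing in the semidefinite order. Since $\operatorname{tr}Q\le p$, integration gives, for every $\varepsilon>0$,

$$
\mathbb E\|\Gamma\|_F^2\le p/\varepsilon\quad\text{at }h=\xi I,\text{ for some }\xi\in(0,\varepsilon].\tag{4}
$$

**Derivatives of $\Psi_y$.** Put $k_u(w)=\log\mathbb E\ell_y(w+\sqrt{1-u}\,G)$. Tilt the law of a Brownian motion $\omega$ by $\ell_y(\omega_1)$. Under the new law $d\omega_u=k_u'(\omega_u)\,du+dW_u$ (see Lehec, 2013), and $\Psi_y(u)=\mathbb Ek_u(\omega_u)$. Also $\partial_uk+\frac12k''+\frac12k'^2=0$. On time intervals $[0,u]$ where $k''$ is bounded, Itô's formula gives

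$$
2\Psi_y'(u)=\mathbb E\,k_u'(\omega_u)^2,\qquad2\Psi_y''(u)=\mathbb E\,k_u''(\omega_u)^2.\tag{5}
$$

**Replacing labels by types.** If $T$ is a type and $U=U(T)\in[0,1]$, the chain rule and data processing give

$$
\mathbb E\Psi_y(U)-\mathbb E\Psi_T(U)=I\big(y;\sqrt U\,z+\sqrt{1-U}\,G\mid T\big)\in[0,\,I(y;z)-I(T;z)].\tag{6}
$$

For constant $U=u$, this difference is nondecreasing in $u$. Since $I(y;z)\le\Psi(1)<\infty$, the upper bound is arbitrarily small if $T$ records the cell of $y$ in a fine enough finite partition.

Call a model *smooth* if $1/C\le\ell_y\le C$ and $|\ell_y'|,|\ell_y''|\le C$ for all $y$.

**Lemma 7 (Smoothing).** There are smooth models $\ell^{(m)}$, with the same $P_Y$, such that

$$
\sup_{\mathcal G}\Big|\mathbb E\Lambda\big(\mathbb E[\ell_y(G)\mid\mathcal G]\big)-\mathbb E\Lambda\big(\mathbb E[\ell_y^{(m)}(G)\mid\mathcal G]\big)\Big|\to0.
$$

Here $\mathcal G$ ranges over all $\sigma$-fields on extensions of the probability space. Moreover, $\mathbb E\sup_u|\Psi_y(u)-\Psi_y^{(m)}(u)|\to0$. Almost every $\Psi_y$ is continuous, convex and nondecreasing on $[0,1]$.

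*Proof.* Add a constant to $(1-1/m)\min(\ell_y,m)$ to obtain a density $\tilde\ell_y$. The constant lies in $[1/m,1]$. Set

$$
\ell_y^{(m)}(z)=\mathbb E\tilde\ell_y\big(\sqrt{1-1/m}\,z+G/\sqrt m\big).
$$

These models are smooth and converge to $\ell$ in $L^1$. The conditional expectations therefore converge in $L^1$, uniformly in $\mathcal G$.

By the de la Vallée-Poussin criterion, there is a convex nondecreasing $\Theta\ge0$ with $\Theta(a)/\Lambda(a)\to\infty$ and $\mathbb E\Theta(1+\ell_y(G))<\infty$. By Jensen's inequality, all the conditional expectations have $\Theta$-moment at most this number. Their images under $\Lambda$ are thus uniformly integrable, and the first claim follows.

Apply the first claim to a fixed $y$, with $\mathcal G$ generated by $\sqrt u\,G+\sqrt{1-u}\,G'$ for an independent copy $G'$ of $G$. This gives $\Psi_y^{(m)}\to\Psi_y$ uniformly on $[0,1]$. Both functions are at most $\mathbb E[\Lambda(1+\ell_y(G))\mid y]$, so dominated convergence applies. The last assertion holds for smooth models by (5), and passes to the limit. ∎

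By dominated convergence we also have

$$
\mathbb E\sup_{|u-u'|\le a}|\Psi_y(u)-\Psi_y(u')|\to0\quad\text{as }a\to0.\tag{7}
$$

The next lemma is a standard form of rejection sampling; compare Harsha et al. (2010).

**Lemma 8 (Channel simulation).** Let $Y$ given $X$ have density $e^{\iota(X,Y)}$ with respect to a law $\nu$. Let $Y_1,\dots,Y_N$ be independent draws from $\nu$. For $a>0$, one can choose an index $I$ from $X$, the list and extra randomness so that

$$
\mathrm{TV}\big((X,Y_I),(X,Y)\big)\le2\,\mathbb P\big(\iota(X,Y)>\log N-a\big)+\exp(-e^a).
$$

The selection rule does not depend on the law of $X$.

*Proof.* Put $L=\log N-a$. Accept $Y_i$ with probability $e^{\iota-L}\mathbf 1\{\iota\le L\}$, and select the first accepted index, if any. Let $\pi=\mathbb P(\iota\le L\mid X)$. An accepted draw has the law of $Y$ given $X$ and $\iota\le L$, which is at distance $1-\pi$ from the target. No draw is accepted with probability at most $\exp(-e^a\pi)\le1-\pi+\exp(-e^a)$. Now average over $X$. ∎

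**Lemma 9 (Stability of maximizers).** Fix a design and $\gamma'<\gamma$. If $\Phi^\gamma(r)\ge\max\Phi^\gamma-\varepsilon$ and $r'$ maximizes $\Phi^{\gamma'}$, then

$$
\langle r\rangle\le\langle r'\rangle+2\sqrt{\varepsilon\gamma/(\gamma-\gamma')}.
$$

*Proof.* Let $H(r)=\mathbb E\Psi_T(\langle s^Tr\rangle)$. Convexity of $\Psi_T$ gives $H(r\vee r')+H(r\wedge r')\ge H(r)+H(r')$. Put $\Delta_H=H(r)-H(r\wedge r')$ and $\Delta_\psi=\langle\psi(r)-\psi(r\wedge r')\rangle$. Then

$$
0\ge\Phi^{\gamma'}(r\vee r')-\Phi^{\gamma'}(r')\ge\Delta_H/\gamma'-\Delta_\psi,\qquad\Delta_H/\gamma-\Delta_\psi\ge-\varepsilon.
$$

Hence $\Delta_\psi\le\varepsilon\gamma/(\gamma-\gamma')$. Since $\psi'(r)\ge r/2$, we also have $\Delta_\psi\ge\langle(r-r')_+^2\rangle/4$. Cauchy–Schwarz finishes the proof. ∎

Taking $\varepsilon=0$ shows that $V(\cdot,R)$ is nonincreasing. The proof does not use finiteness of $T$.

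### 6.2 Proof of Theorem 1

We argue along an arbitrary sequence of $K$-regular outputs.

**Reduction to smooth models.** Let $\mathcal B_j$ be generated by any collection of the observations that excludes $O_j$. By the chain rule, adding $O_j$ increases the relative entropy by

$$
\Delta_j=\mathbb E\Lambda\big(\mathbb E[\ell_y(x^\top\beta)\mid O,\mathcal B_j]\big).\tag{8}
$$

Here $(x,y,O)$ has the null law of worker $j$ and is independent of $(b,\mathcal B_j)$. In particular, $x^\top\beta$ is standard normal and independent of $y$.

Replace $\ell$ by $\ell^{(m)}$ for one worker at a time. By (8) and Lemma 7, the total change in $F_p$ tends to zero with $m$, uniformly in $p$. So does the change in $\Phi_p$, because the null law does not involve $\ell$. We may therefore assume that the model is smooth.

**The interpolating experiment.** Reveal each $O_j$ independently with probability $t$, and reveal $Z=hb+h^{1/2}W$. Let $\mathcal B$ be the resulting $\sigma$-field, which includes the set of revealed indices. Define $\hat b$, $\Gamma$ and $Q=Q(t,h)$ as in Section 6.1. Let $pF(t,h)$ be the relative entropy with respect to the null law with an independent $Z\sim N(0,h)$.

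Then $\partial_tF=p^{-1}\sum_j\Delta_j$, where $\mathcal B_j$ is this experiment conditioned on $O_j$ being hidden. Also

$$
F(0,h)=\tfrac12\tau\big(h-\log(I+h)\big)=\max_{0\preceq Q'\prec I}\big\{\tfrac12\tau(hQ')-\tau(\psi(Q'))\big\},\tag{9}
$$

with maximizer $h(I+h)^{-1}$. Put $\eta=p^{-1/4}$ and

$$
H(Q)=\frac1p\sum_j\mathbb E_0\Psi_{y_j}(v_j^\top Qv_j),\qquad\delta(t,h)=\tau\big(Q(t,h+\eta I)-Q(t,h)\big).
$$

The next two lemmas concern any sequence $(t,h)$ such that, for a fixed $a>0$,

$$
t\le1-a,\qquad aI\preceq h\preceq a^{-1}I,\qquad\delta(t,h)\to0.\tag{10}
$$

**Lemma 10 (Posterior variances concentrate).** Assume (10). Let $v$ have the null law of $v_j$, independently of the experiment. Then $\mathbb E|v^\top(\Gamma-\mathbb E\Gamma)v|\to0$, uniformly in $j$.

*Proof. Step 1: the log-likelihood ratio has variance $O(p)$.* It equals

$$
f=\log\mathbb E_{b'}\Big[e^{b'^\top Z-b'^\top hb'/2}\prod_{j\text{ revealed}}\mathcal L_j(b')\Big],\qquad\mathcal L_j(b')=\mathbb E_0\big[\ell_{y_j}(x_j^\top b'/\|b'\|)\mid O_j\big],
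$$

where $b'\sim N(0,I_p)$. Since $\nabla_Wf=h^{1/2}\hat b$, the Gaussian Poincaré inequality gives $\mathbb E(f-f_1)^2\le Cp$ for $f_1=\mathbb E_Wf$.

Each $\mathcal L_j$ lies in $[1/C,C]$, and the workers are independent given $b$. Bounded differences give $\operatorname{Var}(f_1\mid b)\le Cn$.

Finally, $f_2(b)=\mathbb E[f_1\mid b]$ has gradient

$$
\nabla f_2=h\,\mathbb E[\hat b\mid b]+\operatorname{Cov}\Big(f_1,\sum_j\sigma_j\,\Big|\,b\Big),\qquad\sigma_j=\frac{\ell_{y_j}'}{\ell_{y_j}}(x_j^\top\beta)\,\frac{(I-\beta\beta^\top)x_j}{\|b\|}.
$$

Given $b$, the scores $\sigma_j$ are independent and centered, with covariance at most $CI/\|b\|^2$. The covariance term therefore has squared norm at most $Cn^2/\|b\|^2$. So $\mathbb E\|\nabla f_2\|^2\le Cp$, and Poincaré's inequality gives $\operatorname{Var}f\le Cp$.

*Step 2: quadratic forms in $\hat b$ concentrate.* Fix $0\preceq S\preceq I$. Observe in addition $dY_u=S^{1/2}b\,du+dW_u$ for $u\in[0,\eta]$. At time $u$, this is equivalent to replacing $h$ by $h+uS$. The likelihood ratio formula for a signal in white noise (Kailath, 1969) gives

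$$
f_{(\eta)}-f_{(0)}=\frac12\int_0^\eta\hat b_u^\top S\hat b_u\,du+\int_0^\eta\hat b_u^\top S^{1/2}\,d\widetilde W_u,
$$

where $f_{(u)}$ is the log-likelihood ratio at time $u$ and $\widetilde W$ is the innovation Brownian motion.

The stochastic integral has variance at most $\eta p$. By Step 1, the other integral has variance $O(p)$. Moreover $\mathbb E\|\hat b_u-\hat b\|^2\le p\delta$, so $\mathbb E|\hat b_u^\top S\hat b_u-\hat b^\top S\hat b|\le2p\sqrt\delta$. Hence, uniformly in $S$,

$$
\mathbb E\big|\hat b^\top S\hat b-\operatorname{tr}(SQ)\big|\le C\big(\sqrt p/\eta+p\sqrt\delta\big)=o(p).\tag{11}
$$

*Step 3: $\mathbb E\|\Gamma\|_F=o(p)$.* Use the best linear estimator, given $\mathcal B$, from an extra observation of strength $\eta I$. This shows that $\mathbb E\operatorname{tr}[\eta\Gamma^2(I+\eta\Gamma)^{-1}]\le p\delta$. Therefore $\mathbb E\|\Gamma\|_{\rm op}\le1/\eta+2p\delta$. Now apply $\|\Gamma\|_F^2\le\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma$ and Cauchy–Schwarz.

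*Step 4: conclusion.* Let $A=\Gamma-\mathbb E\Gamma$, and let $x,O,\hat x,D$ accompany $v$. For a standard Gaussian $x$, the form $x^\top Ax$ has variance $2\|A\|_F^2$. Since $\hat x\hat x^\top=\mathbb E_0[xx^\top\mid O]-D$, Step 3 gives

$$
\mathbb E\big|\hat x^\top A\hat x-\operatorname{tr}((I-D)A)\big|\le\sqrt2\,\mathbb E\|A\|_F=o(p).
$$

Next write $A=(\mathbb E[bb^\top\mid\mathcal B]-I)-(\hat b\hat b^\top-Q)$. The trace of the first term against $I-D$ has $L^1$ norm at most $\sqrt2\,\mathbb E\|I-D\|_F=O(\sqrt p)$.

For the second term, split $D$ into its spectral parts above and below a constant $M$. The upper part has expected trace at most $Kp/M$, so it contributes at most $2Kp/M$. The lower part and the identity contribute $(M+1)\,o(p)$ by (11). Let $p\to\infty$ and then $M\to\infty$. Since $|v^\top Av|\le|\hat x^\top A\hat x|/p$, the lemma follows. ∎

**Lemma 11 (The value of one message).** Under (10), $\partial_tF-H(Q(t,h))\to0$.

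*Proof.* We evaluate (8) along an arbitrary sequence of indices $j$.

*Step 1: the undescribed part of $x$ acts as Gaussian noise.* Let $x,x'$ be conditionally independent copies given $O$. By regularity,

$$
x^\top x'/p=\|v\|^2+o_P(1),\qquad x^\top v/\sqrt p=\|v\|^2+o_P(1),\qquad\|x\|^2/p=1+o_P(1).
$$

Indeed, the conditional variances of $x^\top x'$ and $x^\top\hat x$ are at most $2\|\hat x\|^2\|D\|_F+\|D\|_F^2=o_P(p^2)$. Also $\|\hat x\|^2\le\mathbb E_0[\|x\|^2\mid O]=p+o_P(p)$.

Put $g(w)=\mathbb E_G\,\ell_y(w+\sqrt{1-\|v\|^2}\,G)$. Given $(O,x,x')$, the triple $(x^\top b/\sqrt p,\,x'^\top b/\sqrt p,\,v^\top b)$ is Gaussian. Its covariance is within $o_P(1)$ of that of

$$
\big(w+\sqrt{1-\|v\|^2}\,G,\ \ w+\sqrt{1-\|v\|^2}\,G',\ \ w\big),\qquad w\sim N(0,\|v\|^2).
$$

The functions $\ell_y$ are uniformly bounded and Lipschitz. It follows that

$$
\mathbb E\big[\big(\ell_y(x^\top b/\sqrt p)-g(v^\top b)\big)\big(\ell_y(x'^\top b/\sqrt p)-g(v^\top b)\big)\big]\to0.
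$$

Together with $\|b\|/\sqrt p\to1$, this says that

$$
\mathbb E[\ell_y(x^\top\beta)\mid O,b]-g(v^\top b)\to0\quad\text{in }L^2.\tag{12}
$$

*Step 2: the posterior of $v^\top b$ is Gaussian.* Let $\hat b_j,\Gamma_j$ be the posterior mean and covariance given $\mathcal B_j$. Put $U=v^\top Qv$ and $\sigma^2=\|v\|^2-U$. Worker $j$ is hidden with probability at least $a$, so Lemma 10 gives $\mathbb E|v^\top\Gamma_jv-\sigma^2|\to0$.

By Markov's inequality, it suffices to treat deterministic sequences $(v,y)$ along which $v^\top\Gamma_jv-\sigma^2\to0$ in $L^1$. This convergence also holds in $L^2$, since $\mathbb E(v^\top\Gamma_jv)^4\le\mathbb EG^8$.

Let $\chi(s)=\log\mathbb E[e^{sv^\top b}\mid\mathcal B_j]$. By Bayes' formula, tilting the posterior by $e^{sv^\top b}$ is the same as replacing $Z$ by $Z+sv$. Thus $\chi''(s)$ is the function $v^\top\Gamma_jv$ evaluated at $Z+sv$.

Given $b$ and the outputs, the law of $Z+sv$ has a density with respect to the law of $Z$. The second moment of this density is $\exp(s^2v^\top h^{-1}v)\le e^{s^2/a}$. Cauchy–Schwarz gives

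$$
\mathbb E|\chi''(s)-\sigma^2|\le e^{s^2/(2a)}\,\|v^\top\Gamma_jv-\sigma^2\|_{L^2}\to0.
$$

Put $\omega=v^\top\hat b_j$. Integrating twice, $\chi(s)-s\omega-s^2\sigma^2/2\to0$ in $L^1$ for every $s$. Convergence of moment generating functions implies that the conditional law of $v^\top b-\omega$ is at bounded-Lipschitz distance $o_P(1)$ from $N(0,\sigma^2)$.

Unconditionally, $v^\top b\sim N(0,\|v\|^2)$. Hence

$$
e^{-s^2\|v\|^2/2}=e^{-s^2\sigma^2/2}\,\mathbb Ee^{is\omega}+o(1).
$$

So the law of $\omega$ is at bounded-Lipschitz distance $o(1)$ from $N(0,U)$.

*Step 3: conclusion.* By (12) and Step 2, the conditional expectation in (8) equals $\mathbb E_G\,\ell_y(\omega+\sqrt{1-U}\,G)+o_P(1)$. Given $O$, the variable $\omega$ is asymptotically $N(0,U)$. All these expressions are bounded, so $\Delta_j=\mathbb E_0\Psi_y(U)+o(1)$. Now sum over $j$. ∎

**Interpolation.** Define

$$
B(Q)=2\sum_j\mathbb E_0\big[\Psi_{y_j}'(v_j^\top Qv_j)\,v_jv_j^\top\big].
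$$

We have $\mathbb E_0v_jv_j^\top\preceq I/p$. By (5), the map $B$ is Lipschitz and increasing in the semidefinite order, and $0\preceq B\preceq CI$. Convexity gives

$$
H(Q')\ge H(Q)+\tfrac12\tau\big(B(Q)(Q'-Q)\big).\tag{13}
$$

Fix a small $a>0$. For $\xi\in[a,3a]$, consider two paths ending at $h_\xi(1)=(\varepsilon+\xi)I$:

$$
\text{(i)}\ \ h_\xi'(t)=-B(Q_0)\ \text{ for a fixed }Q_0,\qquad\text{(ii)}\ \ h_\xi'(t)=-B\big(Q(t,h_\xi(t))\big).
$$

By (3), the right side of (ii) is Lipschitz in $h$ at fixed $p$, so the solution exists. Picard iteration backward from $t=1$ preserves order, because $B$ and $Q$ are increasing. Both families therefore satisfy $h_{\xi+\eta}(t)\succeq h_\xi(t)+\eta I$.

Put $m_t(\xi)=\tau(Q(t,h_\xi(t)))\in[0,1]$. Then

$$
\int_a^{2a}\delta(t,h_\xi(t))\,d\xi\le\int_a^{2a}\big(m_t(\xi+\eta)-m_t(\xi)\big)\,d\xi\le\eta.
$$

So $\delta\le\sqrt\eta$ outside a set of pairs $(t,\xi)$ of measure at most $\sqrt\eta$. Both $\partial_tF$ and $H$ are bounded by a constant independent of $a$. By Lemma 11, for each family there is a $\xi\in[a,2a]$ such that, with $Q_t=Q(t,h_\xi(t))$,

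$$
F_p(\varepsilon)=F(0,h_\xi(0))+\int_0^1\Big[H(Q_t)+\tfrac12\tau\big(h_\xi'(t)Q_t\big)\Big]dt+O(a)+o(1).\tag{14}
$$

We used here that $F_p$ is $1/2$-Lipschitz, by (3).

On path (i), inequality (13) bounds the integrand below by $H(Q_0)-\frac12\tau(B(Q_0)Q_0)$. Using $Q_0$ in (9), we get

$$
F_p(\varepsilon)\ge\Phi_p(Q_0)+\tfrac\varepsilon2\tau(Q_0)-O(a)-o(1).
$$

On path (ii), let $Q^*$ attain (9) at $h_\xi(0)=(\varepsilon+\xi)I+\int_0^1B(Q_t)\,dt$. Up to $O(a)+o(1)$, the right side of (14) is

$$
\tfrac\varepsilon2\tau(Q^*)-\tau(\psi(Q^*))+\int_0^1\Big[H(Q_t)+\tfrac12\tau\big(B(Q_t)(Q^*-Q_t)\big)\Big]dt.
$$

By (13), this is at most $\Phi_p(Q^*)+\frac\varepsilon2\tau(Q^*)$. Choose the fixed matrix in path (i) optimally, and let $a\to0$. ∎

### 6.3 Proof of Corollary 2

Let $m(\xi)=\tau(Q(1,\xi I))=2F_p'(\xi)$, which is nondecreasing. Every estimator has accuracy $\mathbb E(\hat\beta^\top b)^2/p+o(1)$.

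For part 1, reveal a side observation of strength $\xi\le\varepsilon$ chosen by (4). The accuracy is at most

$$
\mathbb E\big(\|\hat b\|^2+\|\Gamma\|_{\rm op}\big)/p+o(1)\le m(\varepsilon)+o(1).
$$

Let $Q$ maximize $\Phi_p(Q)+\varepsilon\tau(Q)$. Then $\Phi_p(Q)\ge\max\Phi_p-\varepsilon$. Theorem 1 gives

$$
m(\varepsilon)\le2\big(F_p(2\varepsilon)-F_p(\varepsilon)\big)/\varepsilon\le\tau(Q)+o(1).
$$

For part 2, Jensen's inequality shows that $\hat b/\|\hat b\|$ has accuracy at least $m(\varepsilon)-o(1)$. Apply Theorem 1 to the bound $m(\varepsilon)\ge2(F_p(\varepsilon)-F_p(0))/\varepsilon$. ∎

### 6.4 Proof of Theorem 3: the converse

Take any sequence of protocols. It suffices to treat fixed values of the seed. Fix $\gamma'<\gamma$, a small $\varepsilon>0$, an integer $L$, and a finite partition of the labels. We write $\mathrm{err}$ for terms whose upper limit in $p$ vanishes as $\varepsilon\to0$, $L\to\infty$, and the partition is refined as after (6).

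*Step 1: regularize the messages.* Give the server

$$
O_j=(M_j,\,y_j,\,x_j^\circ),\qquad x_j^\circ=\sqrt{\xi_j}\,x_j+g_j,
$$

with independent $g_j\sim N(0,I_p)$. Apply (4) to $x_j$ under the null law. It gives $\xi_j\le\varepsilon$ for which the outputs are $(1/\varepsilon)$-regular.

Take $Q$ from part 1 of Corollary 2, and round its eigenvalues down to multiples of $1/L$. Write the result as $\sum_lr_l\Pi_l$, with at most $L$ spectral projections $\Pi_l$ of ranks $w_lp$. By (7), this matrix maximizes $\Phi_p$ up to $\mathrm{err}$. The accuracy is at most $\langle r\rangle+\mathrm{err}$.

*Step 2: bound the information in a typical output.* We work under the null law and drop the index $j$. All estimates are uniform in $j$. The density of $x$ given $O$, with respect to $N(0,I_p)$, is

$$
e^{\iota}\,\frac{P(M\mid x,y)}{P_0(M\mid x^\circ,y)},\qquad\iota=\frac p2\log(1+\xi)+\frac{\|x^\circ\|^2}{2(1+\xi)}-\frac{\|g\|^2}2.
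$$

We have $\mathbb E_0[\iota\mid O]\le p\varepsilon/2+O_P(\sqrt p)$. Under the privacy constraint, the fraction is a likelihood ratio bounded by $e^{Rp}$. Under the communication constraint, it is at most $1/P_0(M\mid x^\circ,y)$, which exceeds $e^{Rp+\sqrt p}$ with probability at most $e^{-\sqrt p}$. In both cases,

$$
\mathrm{KL}\big(\mathrm{Law}_0(x\mid O)\,\|\,N(0,I_p)\big)\le p(R+\varepsilon/2)+o_P(p).\tag{15}
$$

*Step 3: extract a profile.* Put $d_l=\operatorname{tr}(\Pi_lD)/(w_lp)$ and $s_l=(1-d_l)_+$. We have

$$
\|\Pi_l\hat x\|^2/p+w_ld_l=\mathbb E_0[\|\Pi_lx\|^2\mid O]/p=w_l+o_P(1).
$$

Hence $w_l(d_l-1)_+=o_P(1)$ and $\|\Pi_lv\|^2=w_ls_l+o_P(1)$.

A Gaussian law maximizes entropy for given block variances. The left side of (15) is therefore at least

$$
\tfrac12\big(\mathbb E_0[\|x\|^2\mid O]-p\big)-\tfrac p2\langle\log d\rangle.
$$

Since $2c(s_l)\le-\log d_l+(d_l-1)_+$, we get $\langle c(s)\rangle\le R+\varepsilon$ with probability tending to one.

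*Step 4: form a design.* Replace $s$ by zero when this bound fails. Multiply it by $R/(R+\varepsilon)$, and round its entries down to multiples of $1/L$. By convexity of $c$, the new profile has rate at most $R$.

Given $y$, choose a worker uniformly and run its null experiment. Let $T$ record the resulting profile and the cell of $y$. This is a design of rate $R$. By Step 3, (6) and (7),

$$
\sup_{r'}\Big|\Phi_p\Big(\sum_lr_l'\Pi_l\Big)-\Phi^\gamma(r')\Big|\le\mathrm{err}.
$$

So $r$ maximizes $\Phi^\gamma$ up to $\mathrm{err}$. Lemma 9 gives $\langle r\rangle\le V(\gamma',R)+\mathrm{err}$. Send $\mathrm{err}$ to zero, and then let $\gamma'\uparrow\gamma$. ∎

### 6.5 Proof of Theorem 3: achievability

Fix $\gamma'>\gamma$ and $\zeta>0$. Choose a design and a maximizer $r$ of $\Phi^{\gamma'}$ with $\langle r\rangle\ge V(\gamma',R)-\zeta$. Run the protocol of Section 5 with $n'=\lfloor p/\gamma'\rfloor$. We choose $\varepsilon$ in Step 2 and then $\theta$ in Step 3.

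*Step 1: the messages simulate Gaussian channels.* The log density of $\tilde x$ given $(x,T)$, with respect to $N(0,I_p)$, is

$$
\sum_ic(S_{ii})+\tfrac12\big(\|\tilde x\|^2-\|g\|^2\big).
$$

The sum is at most $(1-\theta)Rp+O(1)$. Finite relative entropy implies $\mathbb Ez^2<\infty$, so $\mathbb P(|z|>a\sqrt p)=o(1/p)$ for every $a>0$. The remaining randomness in $\tilde x$ is Gaussian. Thus the second term exceeds $\theta Rp/4$ with probability $o(1/p)$.

By Lemma 8 with $a=\log p$, the total simulation error over all workers is $o(1)$ in total variation. For large $p$, each message takes at most $e^{Rp-\sqrt p}$ values. Randomized response, which gives the true message $e^{Rp}$ times the probability of any other, errs with probability at most $e^{-\sqrt p}$. Under either constraint, we may therefore assume that the server sees the exact pairs $(T_j,\tilde x_j)$.

*Step 2: validation.* Since $\ell\not\equiv1$, there is a set $E$ of labels of positive probability such that $z$ given $y\in E$ is not standard normal. The validation workers use $T=\mathbf 1\{y\in E\}$. For a unit vector $e$, put $\rho=\sqrt{(1-\theta)q}\;e^\top\beta$. Then $(T,\tilde x^\top e)$ has the law $\nu_\rho$ of $(T,\rho z+\sqrt{1-\rho^2}\,G)$.

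This law is weakly continuous in $\rho$, and it determines $|\rho|$. Indeed, it determines $s\mapsto\vartheta(s\rho)$, where $\vartheta(s)=e^{s^2/2}\mathbb E[e^{isz}\mid y\in E]$ is continuous and nonconstant. If $\nu_\rho=\nu_{\rho'}$ with $|\rho'|<|\rho|$, iterating $\vartheta(s)=\vartheta(s\rho'/\rho)$ would make $\vartheta$ constant.

By compactness, finitely many bounded continuous functions separate, with a fixed margin, all pairs $\nu_\rho,\nu_{\rho'}$ with $|\rho^2-\rho'^2|\ge q\zeta/2$. The number of validation workers is proportional to $p$. Hoeffding's inequality and a union bound now give an $\varepsilon\in(0,1/2]$ with the following property, for every $\theta\le1/2$. Given $\lceil e^{\varepsilon p}\rceil$ candidates computed without the validation data, the server can estimate all the values $(e^\top\beta)^2$ within $\zeta$, with probability tending to one.

*Step 3: accuracy with a side observation.* Apply Theorem 1 to the first $n'$ workers, with label $T$. Here $D=I-S$ and $\hat x=S^{1/2}\tilde x$. Thus $v^\top Qv=\tau(SQ)+o_P(1)$, uniformly over deterministic $Q$.

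Replacing $Q$ by its average diagonal entry on each block preserves $\tau(SQ)$. By convexity, it does not increase $\tau(\psi(Q))$. So $\max\Phi_p$ converges to the maximal potential of the design with profiles $(1-\theta)s^T$.

By (7), choose $\theta$ so that this shrinkage changes the potential by at most $\varepsilon\zeta/4$. Part 2 of Corollary 2 shows that the normalized posterior mean, computed with the true side observation, has accuracy at least $\langle r\rangle-\zeta-o(1)$.

*Step 4: guessing the side observation.* Its log density given $b$, with respect to $N(0,(1+\varepsilon)I_p)$, is $\frac p2\log(1+\varepsilon)+O_P(\sqrt p)$. By Lemma 8, some index in the server's list simulates it with total variation error $o(1)$. This holds jointly with the data, which are independent of the list and the index given $b$.

The best candidate thus has expected squared correlation at least $\langle r\rangle-\zeta-o(1)$. Validation loses at most $2\zeta+o(1)$. Let $\zeta\to0$ and $\gamma'\downarrow\gamma$. ∎

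### 6.6 Proof of Theorem 4

The function $R\mapsto(1-e^{-2R})^2$ is first convex and then concave. Its tangent at $R_*$ passes through the origin. Hence $\kappa$ is its least concave majorant, and every profile of rate $R$ satisfies

$$
\langle s^2\rangle\le\langle\kappa(c(s))\rangle\le\kappa(R).
$$

Let $r$ maximize the potential of a design. Put $\rho=\langle r^2\rangle^{1/2}$ and $u=\rho\sqrt{\kappa(R)}$. By Cauchy–Schwarz, $U=\langle s^Tr\rangle\le u$.

Fix $a\in[0,1]$. Since $\Psi_T$ is convex and nondecreasing, $\Psi_T(U)-\Psi_T(aU)$ is nondecreasing in $U$. Together with the monotonicity in (6), this gives

$$
\mathbb E[\Psi_T(U)-\Psi_T(aU)]\le\Psi(u)-\Psi(au).
$$

On the other hand, $\langle r^k\rangle\ge\rho^k$ for $k\ge2$, so

$$
\langle\psi(r)-\psi(ar)\rangle=\sum_{k\ge2}\frac{1-a^k}{2k}\langle r^k\rangle\ge\psi(\rho)-\psi(a\rho).
$$

Combine these bounds with $\Phi^\gamma(r)\ge\Phi^\gamma(ar)$. They show that the function (1), at fidelity $\sqrt{\kappa(R)}$, is at least as large at $\rho$ as at every smaller point. Therefore $\langle r\rangle\le\rho\le r_+(\gamma,\sqrt{\kappa(R)})$, and so

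$$
V(\gamma,R)\le r_+\big(\gamma,\sqrt{\kappa(R)}\big).
$$

For the other direction, take the ordinary code with increasingly fine label partitions. By (6) and Lemma 9, $V(\gamma',R)\ge r_+(\gamma'',q)$ whenever $\gamma'<\gamma''$.

As the aspect ratio tends to $\gamma$, every limit point of maximizers of (1) is a maximizer at $\gamma$. Both bounds now follow from Theorem 3.

Finally, Lemma 9 with $T=y$ gives $r_+(\gamma,q)\le r_-(\gamma',q)$ for $\gamma'<\gamma$. The open intervals $(r_-,r_+)$ are thus disjoint, and only countably many are nonempty. ∎

### 6.7 Proof of Theorem 5

Here $2\Psi(u)=\lambda u-\log(1+\lambda u)$. For $r>0$, the derivative of (1) has the sign of $\lambda^2a^2(1-r)-\gamma(1+\lambda ar)$. The unique maximizer is

$$
\frac{(\lambda^2a^2-\gamma)_+}{\lambda^2a^2+\gamma\lambda a}.
$$

Theorem 4 gives parts 1 and 3, and part 2 for $R\ge R_*$.

For $R<R_*$, use fidelity $q_*$ on a block of weight $w=R/R_*$, and zero elsewhere. The potential reduces to $\gamma^{-1}\Psi(wq_*r_1)-w\psi(r_1)$. Maximizing it gives

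$$
V(\gamma,R)\ge w\,\frac{(\lambda^2\kappa(R)-\gamma)_+}{\lambda^2\kappa(R)+\gamma\lambda wq_*}.
$$

The right side is continuous in $\gamma$, so Theorem 3 completes part 2. ∎

For the remark after the theorem, suppose $\lambda^2q^2<\gamma$. The averaging argument in Step 3 of Section 6.5 bounds the potential $\Phi_p(Q)$ of the ordinary code by (1) at $a=q$ and $r=\tau(Q)$, up to $o(1)$. This function has its unique maximum at zero. Part 1 of Corollary 2 then shows that the accuracy of the ordinary code tends to zero.

### 6.8 Proof of Theorem 6

Gaussian convolution and log-concavity give $-1/(1-u)\le k_u''\le0$ for $u<1$. In a regression model, the average of $\ell_y(z)$ over $P_Y$ is one. The information identity then gives $\mathbb E(-k_u'')=\mathbb Ek_u'^2=J(u)$, where we also average over $y$. By (5), $J'(u)\le J(u)/(1-u)$. Thus

$$
(1-u)J(u)\ \text{ is nonincreasing.}\tag{16}
$$

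It follows that $(1-r)J(qr)$ is nonincreasing in $r$. So (2) has a unique solution $r_0$, which is the unique maximizer of (1) at $a=q$ and is continuous in $\gamma$. By Theorems 3 and 4, it remains to prove $V(\gamma,R)\le r_0$.

Let $r$ maximize the potential of a design, with $\bar r=\langle r\rangle>0$. Variances below are taken with the block weights. For any profile $s$ of rate $R$, put $d=1-s$. Squaring is $2$-Lipschitz on $[0,1]$, so

$$
\tfrac14\operatorname{Var}(s)\le\operatorname{Var}(\sqrt d)=\langle d\rangle-\langle\sqrt d\rangle^2\le\langle d\rangle-e^{\langle\log d\rangle}\le q-\langle s\rangle.
$$

In particular, $\langle s\rangle\le q$. Moreover,

$$
\langle sr\rangle\le\langle s\rangle\bar r+\tfrac14\bar r\operatorname{Var}(s)+\operatorname{Var}(r)/\bar r\le q\bar r+\operatorname{Var}(r)/\bar r.
$$

Hence $\langle sr\rangle\le u_1:=\min\{\bar r,\ q\bar r+\operatorname{Var}(r)/\bar r\}$.

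Decreasing $r_l$ cannot increase the potential. Therefore

$$
\frac{r_l}{1-r_l}\le\frac2\gamma\,\mathbb E\big[s_l^T\,\Psi_T'(\langle s^Tr\rangle)\big],
$$

with left derivatives; the inequality is trivial if $r_l=0$. By (6), $2\,\mathbb E\Psi_T'\le J$. Average over $l$ and use (16):

$$
\Big\langle\frac r{1-r}\Big\rangle\le\frac q\gamma J(u_1)\le\frac q\gamma J(q\bar r)\,\frac{1-q\bar r}{1-u_1}\le\frac q\gamma J(q\bar r)\Big(1+\frac{\operatorname{Var}(r)}{\bar r(1-\bar r)}\Big).
$$

The left side also satisfies

$$
\Big\langle\frac r{1-r}\Big\rangle=\frac{\bar r}{1-\bar r}+\Big\langle\frac{(r-\bar r)^2}{(1-r)(1-\bar r)^2}\Big\rangle\ge\frac{\bar r}{1-\bar r}\Big(1+\frac{\operatorname{Var}(r)}{\bar r(1-\bar r)}\Big).
$$

Cancelling the common factor gives $\bar r/(1-\bar r)\le qJ(q\bar r)/\gamma$. Thus $\bar r\le r_0$. ∎
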